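# How Much of the Sample-Risk Premium Can Be Avoided?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When conditional value-at-risk (CVaR) is taken over both the training sample and the future outcome, regret is the sum of a post-sample regret and a sample-risk premium. Besbes and Rieger (2026a) find the order of each term for a given policy. We determine how small the two terms can be made by any policy. For every convex class of distributions on which their local conditions hold uniformly, we find the trade-off between the terms and the minimax regret, up to constants and at every sample size.

With an atom at the tail cutoff, a minimax post-sample rate $n^{-r}$ becomes a minimax regret $n^{-r/(1+r)}$. Every policy that is rate-optimal for post-sample regret pays at least order $n^{-r/2}$, so the two criteria conflict unless $r=1$. With a density at the cutoff, a variance penalty $K$ costs a factor $K^r$ in large samples. In the atomic case, a tuning-free transformation of a post-sample-optimal policy attains the minimax regret. We also show that the $n^{-1/2}$ guarantee for sample average approximation (SAA) fails for every policy, at a fixed distribution, when its moment condition is lowered below two. For pricing with regular valuations, the minimax relative regret is of order $n^{-2/5}$, while that of SAA is of order $n^{-1/3}$.

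**Keywords:** data-driven decisions, conditional value-at-risk, minimax lower bounds, sample average approximation

## 1 Introduction

A seller sets a price from past valuations, and an insurer uses past claims to decide how much risk to keep. When such a rule is refitted many times, the tail of the pooled losses reflects the training samples as well as the outcomes that follow. Besbes and Rieger (2026a) measure this tail by the *combined-risk* CVaR. They split regret into the average gap of the selected action, called the *expected post-sample regret*, and a remainder called the *sample-risk premium*.

The premium can be the larger term. In their atomic regime, SAA has post-sample regret of order $n^{-1}$ and a premium of order $n^{-1/2}$. In their smooth regime, the premium is asymptotically $K$ times the post-sample regret, and $K$ can be in the thousands.

These results take the policy as given. Yet the two terms charge different things. Post-sample regret charges the distance from the oracle action, whereas the premium charges dispersion around any center. A policy could therefore accept some bias in exchange for stability. Besbes and Rieger point to this trade-off in the smooth regime and leave finite-sample guarantees open.

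We ask three questions. What is the smallest premium compatible with a given post-sample regret? What is the smallest total regret, and which policy attains it? When is SAA that policy? We answer them for a general loss and a scalar action, allowing all randomized policies.

### 1.1 Main contributions

*The minimax regret.* Let $\mathrm{PS}^*_m$ be the minimax post-sample regret with $m$ observations. On every convex model satisfying Assumption 2.1, the minimax combined-risk regret is of order

$$
\min\Big\{\mathrm{PS}^*_{\lceil n/K\rceil},\ \min_{1\le m\le n}\big(\mathrm{PS}^*_m+m/n\big)\Big\}.
$$

The first term is absent in the atomic regime, and the constants do not depend on $K$ or $n$. Thus the conventional learning curve determines the combined-risk one. Reaching regret of order $\varepsilon$ takes about $\min\{K,1/\varepsilon\}$ times as much data as reaching post-sample regret of that order. The formula follows from matching bounds on the whole trade-off between the two terms.

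*A policy that needs no tuning.* We transform an arbitrary base policy by averaging it over subsamples of several sizes. At each fixed distribution, the result achieves the atomic bound above with the base policy's own learning curve in place of $\mathrm{PS}^*$.

*The limits of SAA.* The root-$n$ case studied by Besbes and Rieger is the only polynomial rate at which one policy can be optimal for both criteria in the atomic regime. We show that their moment condition cannot be lowered below two, whatever policy is used. We then find the minimax rates for heavy-tailed claims and for pricing. In both problems SAA loses a power of $n$.

### 1.2 Related literature

**Combined-risk CVaR.** The criterion is the total CVaR of Lu et al. (2015). The decomposition, the two regimes, and the comparison of the premium with the dispersion of the action are due to Besbes and Rieger (2026a). The closest lower bound is in Besbes and Rieger (2026b). For the newsvendor with arbitrary bounded demand, they prove a minimax rate $n^{-1/4}$, attain it by averaging order statistics, and explore the balance of the two terms numerically. That class contains flat objectives. We treat general losses in the curved regimes of their first paper.

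**Moduli of continuity.** Donoho and Liu (1991) relate minimax estimation of linear functionals on convex models to a Hellinger modulus. Juditsky and Nemirovski (2018) treat certain nonlinear functionals, up to logarithms. Lemma A.2 is a result of this kind for the minimizer of a CVaR, with no logarithmic loss. Its proof uses the tests and tournaments of Le Cam (1986) and Birgé (2006).

**Bias, dispersion, and stability.** Low (1995) determines bias–variance trade-offs for linear functionals in Gaussian models. A variance bound does not control the atomic premium, which is an absolute deviation. Derumigny and Schmidt-Hieber (2023) bound absolute deviations when the bias has minimax order, and note that their Hellinger inequality lacks a factor present in the variance version. We need much larger biases, and Lemma A.1 recovers the factor by passing through all mixtures of two distributions. Interpolation of this kind also underlies lower bounds for replicability (Impagliazzo et al. 2022). Chakraborty et al. (2026) study accuracy under constraints on algorithmic stability.

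**Subsample averaging.** Banerjee et al. (2019) show that averaging cube-root estimators over blocks reduces variance but worsens the maximal risk. Under combined-risk CVaR, this exchange turns out to be optimal. Our tuning-free policy borrows the multiscale viewpoint of Lepski (1991) and the iterated clipping used in private estimation (Biswas et al. 2020).

**Pricing from samples.** Under expected revenue, relative error $\varepsilon$ requires $\tilde\Theta(\varepsilon^{-3})$ samples for regular valuations and $\tilde\Theta(\varepsilon^{-3/2})$ under a monotone hazard rate (Huang et al. 2018). Our analysis of SAA for pricing uses their observation that errors at nearby prices are correlated, in the form of the cube-root argument of Kim and Pollard (1990).

## 2 Problem Formulation

Fix $\delta\in(0,1)$ and put $\alpha=1-\delta$. An action $x$ and an outcome $\xi\sim F$ produce a jointly measurable loss $c(x,\xi)$, integrable for each $x$. Actions lie in $[0,1]$, except in Section 5.3.

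**CVaR.** Following Rockafellar and Uryasev (2002), let

$$
\phi_F(x,t)=t+\alpha^{-1}\,\mathbb E_F\big(c(x,\xi)-t\big)^+,\qquad Q_F(x)=\min_t\phi_F(x,t),\qquad \mathrm{OPT}(F)=\inf_xQ_F(x).
$$

The *cutoff* $q_F(x)$ is the lower $\delta$-quantile of $c(x,\xi)$, and it attains the minimum over $t$. The map $t\mapsto\phi_F(x,t)$ is convex and $\alpha^{-1}$-Lipschitz, with right derivative

$$
\partial_t^+\phi_F(x,t)=\alpha^{-1}\big(\mathbb P_F(c(x,\xi)\le t)-\delta\big).\tag{2.1}
$$

**Policies and regret.** A policy $\pi$ maps $n$ i.i.d. observations and a random seed to an action $x^\pi$, independent of the future outcome. Its combined-risk regret is

$$
\mathcal R_n(\pi,F)=\inf_t\mathbb E\,\phi_F(x^\pi,t)-\mathrm{OPT}(F)=\mathrm{PS}_n(\pi,F)+\mathrm{SR}_n(\pi,F),
$$

where

$$
\mathrm{PS}_n(\pi,F)=\mathbb E\,Q_F(x^\pi)-\mathrm{OPT}(F),\qquad
\mathrm{SR}_n(\pi,F)=\inf_t\mathbb E\big[\phi_F(x^\pi,t)-Q_F(x^\pi)\big].
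$$

**The model.** The decision maker knows that $F\in\mathcal F$. We call $\mathcal F$ a *convex model* if it is closed under finite mixtures and dominated by a $\sigma$-finite measure. Moment bounds, support restrictions, and smoothness bounds on a density all preserve convexity. For $K\in[1,\infty]$, define

$$
\psi_K(u)=\min\{Ku^2,|u|\},\qquad \psi_\infty(u)=|u|.
$$

**Assumption 2.1 (Uniform regime).** *The model $\mathcal F$ is convex. There are $\Lambda\ge1$ and $K\in[1,\infty]$ such that each $F\in\mathcal F$ has an oracle action $x_F^*$ and, for all $x,y\in[0,1]$ and $u\in\mathbb R$:*

1. $\Lambda^{-1}(x-x_F^*)^2\le Q_F(x)-\mathrm{OPT}(F)\le\Lambda(x-x_F^*)^2$.
2. $\Lambda^{-1}|x-y|\le|q_F(x)-q_F(y)|\le\Lambda|x-y|$.
3. $\Lambda^{-1}\psi_K(u)\le\phi_F(x,q_F(x)+u)-Q_F(x)\le\Lambda\psi_K(u)$.

*In addition, two members of $\mathcal F$ have oracle actions at least $1/\Lambda$ apart.*

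Conditions 1–3 are uniform versions of the local comparisons in Lemmas A.2 and A.7 of Besbes and Rieger (2026a), with the action interval playing the role of their neighborhood. The *atomic regime* is $K=\infty$. Finite $K$ is the *smooth regime*, and their variance penalty, where defined, lies within a factor $\Lambda^4$ of $K$. The loss need not be convex, bounded, or Lipschitz.

The benchmarks are

$$
\mathrm{PS}^*_n=\inf_\pi\sup_{F\in\mathcal F}\mathrm{PS}_n(\pi,F),\qquad
\mathcal R^*_n=\inf_\pi\sup_{F\in\mathcal F}\mathcal R_n(\pi,F),
$$

$$
\mathrm{SR}^*_n(\varepsilon)=\inf\Big\{\sup_{F\in\mathcal F}\mathrm{SR}_n(\pi,F):\ \sup_{F\in\mathcal F}\mathrm{PS}_n(\pi,F)\le\varepsilon\Big\},
$$

with $\inf\emptyset=\infty$. Unless we say otherwise, the constant $C$ and the constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\delta$ and $\Lambda$.

## 3 Limits on combined-risk regret

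We first find the smallest premium compatible with a given post-sample regret. We then balance the two terms.

### 3.1 The trade-off between the components

Suppose a policy has $n$ observations but need only match the accuracy attainable with $m$. The next theorem says what the surplus can buy.

**Theorem 3.1 (Trade-off).** *Under Assumption 2.1, there is a constant $C$ such that, for all integers $1\le m\le n$,*

$$
\mathrm{SR}^*_n\big(\mathrm{PS}^*_m/C\big)\ \ge\ C^{-1}\psi_K\Big(\sqrt{\tfrac mn\,\mathrm{PS}^*_m}\Big),
\qquad
\mathrm{SR}^*_n\big(C\,\mathrm{PS}^*_m\big)\ \le\ C\,\psi_K\Big(\sqrt{\tfrac mn\,\mathrm{PS}^*_m}\Big).
$$

Appendix A.1 contains the proof. The upper bound averages a good $m$-sample policy over $\lfloor n/m\rfloor$ disjoint blocks. The lower bound shows that no use of the model's structure improves on this by more than constants.

The reason is as follows. A policy with a small premium concentrates near some center under each distribution. Take two distributions that $m$ observations can barely distinguish. Their mixtures contain a chain of about $\sqrt{n/m}$ steps, each too small for $n$ observations to detect reliably. The center can move by only a constant multiple of the policy's dispersion at each step. Accuracy forces it to cover most of the distance between the two oracle actions.

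### 3.2 The minimax regret

**Theorem 3.2 (Minimax regret).** *Under Assumption 2.1, for every $n\ge1$,*

$$
\mathcal R^*_n\ \asymp\ \min\Big\{\mathrm{PS}^*_{\lceil n/K\rceil},\ \min_{1\le m\le n}\Big(\mathrm{PS}^*_m+\frac mn\Big)\Big\},
$$

*where the first term is omitted if $K=\infty$. Moreover, $\mathrm{PS}^*_m\gtrsim1/m$, and hence $\mathcal R^*_n\gtrsim\min\{K/n,\ n^{-1/2}\}$.*

**Corollary 3.3 (Polynomial rates).** *Suppose also that $\mathrm{PS}^*_m\asymp m^{-r}$ with $r\in(0,1]$. Then*

$$
\mathcal R^*_n\asymp\min\big\{(K/n)^r,\ n^{-r/(1+r)}\big\}.
$$

*Suppose further that a sequence of policies satisfies $\mathbb P_F(|x^\pi-x_F^*|\le An^{-r/2})\ge1/2$ for all $F\in\mathcal F$ and some constant $A$. Then, for large $n$,*

$$
\sup_{F\in\mathcal F}\mathrm{SR}_n(\pi,F)\gtrsim\min\big\{Kn^{-r},\ n^{-r/2}\big\}.
$$

*The constants may also depend on $r$, $A$, and the constants in the hypothesis, but not on $K$.*

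Appendix A.2 proves both statements. By Markov's inequality, the accuracy condition holds for every policy that is rate-optimal for post-sample regret.

When $r=1$, the minimax regret is of order $\min\{K/n,n^{-1/2}\}$. The orders that Besbes and Rieger obtain for SAA, including the factor $K$, therefore cannot be improved uniformly. The smooth order takes over only when $n$ reaches order $K^2$. Below that size, a smooth problem has the atomic rate.

When $r<1$, optimal learning in the conventional sense is incompatible with optimal combined risk. In the atomic regime it loses a power of $n$. In the smooth regime it loses a factor $K^{1-r}$ in large samples.

Convexity cannot simply be dropped. For the newsvendor with demand uniform on $[0,\theta]$, a multiple of the sample maximum has regret $O(1/n)$ despite the atom.

## 4 A policy that needs no tuning

The best block size in Theorem 3.1 depends on the learning curve. The following construction does not require it.

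Let $\sigma$ be a base policy defined at every sample size. Put $J=\lfloor\log_4n\rfloor$ and $h_j=2^{-j}$. For each $j=0,\dots,J$, run $\sigma$ on $4^j$ disjoint blocks of size $\lfloor n/4^j\rfloor$, with independent seeds, and call the actions $X_{j,i}$. Different levels reuse the same data. Define

$$
G_j(y)=4^{-j}\sum_{i=1}^{4^j}\operatorname{median}\{y-8h_j,\ X_{j,i},\ y+8h_j\}.
$$

Set $y_0=X_{0,1}$ and $y_j=G_j(y_{j-1})$. The *stabilized policy* $\bar\sigma$ returns $y_J$. Each step averages more blocks than the preceding one and is allowed a smaller move.

**Theorem 4.1 (Stabilization).** *Let $F$ satisfy condition 1 and the upper bound in condition 2 of Assumption 2.1. For every base policy $\sigma$ and every $n$,*

$$
\mathcal R_n(\bar\sigma,F)\ \le\ C\min_{1\le m\le n}\Big\{\max_{m\le m'\le n}\mathrm{PS}_{m'}(\sigma,F)+\frac mn\Big\}.
$$

Appendix B contains the proof. The bound holds at each fixed distribution and converts a post-sample guarantee into a combined-risk guarantee. By Theorem 3.2, it cannot be improved uniformly on any model satisfying Assumption 2.1 with $K=\infty$. In particular, $\bar\sigma$ is rate-optimal on every such model for which $\sigma$ is rate-optimal in post-sample regret.

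## 5 Regret of SAA beyond the root-$n$ case

Throughout this section, $\ell(x)=(2-x)^2/2$.

### 5.1 The moment condition

Proposition 4.2 of Besbes and Rieger (2026a) yields regret $\Theta(n^{-1/2})$ for SAA at a fixed distribution in the atomic regime. It assumes that the loss has a Lipschitz envelope with more than two moments. Their general atomic theorem needs only one moment, so one may ask whether fewer than two would do.

Let $p\in[1,2)$. For integer-valued $\xi$, take

$$
c(x,\xi)=\ell(x)+\mathbf 1_{\{\xi\ne0\}}\big(2+3x+\sin(\xi x)\big).
$$

Let $\mathcal G_p$ consist of the mass functions $f$ on $\mathbb Z$ with

$$
f(0)=1-\frac\alpha2,\qquad \sum_k|k|^pf(k)\le1,\qquad \sum_{k\ge1}k^2|f(k)-f(-k)|\le\frac\alpha8 .
$$

**Proposition 5.1 (Fewer than two moments).** *Every $F\in\mathcal G_p$ satisfies the atomic hypotheses of that proposition, with the moment of order $2+\eta$ replaced by one of order $p$. For every sequence of policies and every positive sequence $a_n=o(n^{-2/(6-p)})$, there is a fixed $F\in\mathcal G_p$ with*

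$$
\limsup_{n\to\infty}\mathcal R_n(\pi,F)/a_n=\infty .
$$

Appendix C.1 contains the proof. Since $2/(6-p)<1/2$, no policy attains $O(n^{-1/2})$ at every member of $\mathcal G_p$, even with constants that depend on the distribution.

### 5.2 Heavy-tailed claims

An insurer keeps the share $(1+x)/2$ of a claim $2N$, where $N\in\{0,1,2,\dots\}$. It pays $\ell(x)$ in reinsurance and fixed costs. It also bears an operating cost $U/K$, with $U$ uniform on $[0,1)$ and independent of $N$. The outcome is $\xi=N+U$ and the loss is

$$
c(x,\xi)=(1+x)N+\ell(x)+U/K .
$$

For $p\in(1,2]$, let $\mathcal F_p$ be defined by

$$
\mathbb P(N>0)\le\alpha/2,\qquad 5\alpha/4\le\mathbb EN\le7\alpha/4,\qquad \mathbb EN^p\le10 .
$$

**Proposition 5.2 (Heavy tails).** *For every $K\in[1,\infty]$, the model $\mathcal F_p$ satisfies Assumption 2.1 with $\Lambda$ depending only on $\delta$. With constants depending on $\delta$ and $p$,*

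$$
\mathrm{PS}^*_n\asymp n^{-2(p-1)/p},\qquad
\mathcal R^*_n\asymp\min\big\{(K/n)^{2(p-1)/p},\ n^{-2(p-1)/(3p-2)}\big\}.
$$

*For $K=\infty$, the worst-case regret of SAA is of order $n^{-(p-1)/p}$. In that case, let $\sigma$ be the median of three SAA actions computed on disjoint thirds of the sample. Then $\bar\sigma$ attains the minimax rate for every $p$ simultaneously.*

Appendix C.2 contains the proof. The post-sample rate is the familiar one for a mean with $p$ moments (Devroye et al. 2016).

### 5.3 Pricing

A seller posts a price $x\ge0$ to a buyer with valuation $\xi>0$, so that $c(x,\xi)=-x\mathbf 1_{\{\xi\ge x\}}$. A sale creates an atom that moves with the price.

Let $F$ be atomless, and let $v(u)$ be the price that sells with probability $u$, with $v(1)=v(1-)$. The distribution is *regular* if $uv(u)$ is concave. Distributions with a monotone hazard rate (MHR) are regular. Since these classes are scale-free, we divide each regret term by $|\mathrm{OPT}(F)|$ and call the result *relative*.

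**Theorem 5.3 (Pricing).** *The following hold in the worst case over regular distributions, and also in the worst case over MHR distributions. Constants depend only on $\delta$.*

1. *The minimax relative post-sample regret is of order $n^{-2/3}$, and SAA attains it.*
2. *There is $\varepsilon_0>0$ such that every policy with relative post-sample regret at most $\varepsilon\in(0,\varepsilon_0]$ has relative premium $\gtrsim\varepsilon^{-1/4}n^{-1/2}$.*
3. *The minimax relative combined-risk regret is of order $n^{-2/5}$, while that of SAA is of order $n^{-1/3}$.*

These classes are not convex, so Appendix C.3 gives a separate argument. The optimal rate is attained by a trimmed mean of SAA prices from blocks of size about $n^{3/5}$.

Both classes thus require $\Theta(\varepsilon^{-5/2})$ samples for relative regret $\varepsilon$. Under MHR this exceeds the risk-neutral requirement $\tilde\Theta(\varepsilon^{-3/2})$. For regular distributions it is smaller than the risk-neutral requirement $\tilde\Theta(\varepsilon^{-3})$. Risk aversion rules out prices that rarely sell and gives the objective curvature, and these effects outweigh the premium.

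### 5.4 A summary of the rates

| Problem | Minimax post-sample regret | Worst-case regret of SAA | Minimax regret |
|---|---|---|---|
| Claims, $p=2$ | $n^{-1}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Claims, $1<p<2$ | $n^{-2(p-1)/p}$ | $n^{-(p-1)/p}$ | $n^{-2(p-1)/(3p-2)}$ |
| Pricing, regular or MHR | $n^{-2/3}$ | $n^{-1/3}$ | $n^{-2/5}$ |

*Table 1. Exact orders with an atom at the cutoff. The pricing entries are relative regrets.*

## 6 Conclusion

On the convex models studied here, the premium multiplies the data needed for regret of order $\varepsilon$ by about $\min\{K,1/\varepsilon\}$. At root-$n$ learning rates, a conventionally optimal policy pays no more than this. At slower rates it pays more, and averaging over subsamples removes the excess.

Our bounds concern scalar actions and are sharp up to constants that depend on the tail level. We have not determined those constants or the corresponding formula for vector actions.

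## A Limits on regret

Write $H^2(F,G)=\int(\sqrt f-\sqrt g)^2\le2$ for the squared Hellinger distance. It is jointly convex, and $\mathrm{TV}(F^n,G^n)\le\sqrt n\,H(F,G)$. We use two published results.

- **Tests between convex sets** (Le Cam 1986, Section 16.4). Let $\mathcal A$ and $\mathcal B$ be convex models with $H^2(G,G')\ge h^2$ for all $G\in\mathcal A$ and $G'\in\mathcal B$. Some possibly randomized test based on $m$ i.i.d. observations has error probability at most $2e^{-mh^2/2}$ throughout $\mathcal A\cup\mathcal B$.
- **The DKW inequality** (Massart 1990). The uniform distance $\Delta$ between a distribution function and its $m$-sample empirical version satisfies $\mathbb P(\Delta>u)\le2e^{-2mu^2}$. Hence $\mathbb E\Delta^2\le1/m$.

### A.1 Proof of Theorem 3.1

The argument expresses both terms through the modulus

$$
w(s)=\sup\big\{|x_F^*-x_G^*|:\ F,G\in\mathcal F,\ H^2(F,G)\le1/s\big\},\qquad s>0 .
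$$

**Lemma A.1 (Chains of mixtures).**

*(a) For $0<s\le s'$, we have $w(s')\le w(s)\le3\sqrt{s'/s}\;w(s')$.*

*(b) Let $F$ and $G$ be any distributions, and let $X$ be a randomized real statistic of $n$ observations. Suppose each mixture $M$ of $F$ and $G$ has a center $z_M$ with $\mathbb P_M(|X-z_M|\le\rho)\ge3/4$. If $\mathbb P_F(|X-a|\le b)\ge1/2$ and $\mathbb P_G(|X-a'|\le b)\ge1/2$, then*

$$
|a-a'|\le2b+\rho\big(4+8\sqrt n\,H(F,G)\big).
$$

Since $w(1/2)\ge1/\Lambda$, part (a) gives

$$
\frac1{5\Lambda\sqrt m}\le w(m)\le1\qquad(m\ge1).\tag{A.1}
$$

**Lemma A.2 (The post-sample benchmark).** *Under Assumption 2.1, $\mathrm{PS}^*_m\asymp w(m)^2$.*

The two lemmas are proved in Appendices A.3 and A.4.

**The premium as a dispersion.** Let $D=\min_{z\in[0,1]}\mathbb E\,\psi_K(x^\pi-z)$. We claim that

$$
\Lambda^{-3}D\le\mathrm{SR}_n(\pi,F)\le\Lambda^3D.\tag{A.2}
$$

Note that $\psi_K(\lambda u)\le\lambda^2\psi_K(u)$ for $\lambda\ge1$. The upper bound follows from conditions 2 and 3 at the threshold $t=q_F(z)$. For the lower bound, fix $t$ and choose $z$ so that $q_F(z)$ is the point of the interval $q_F([0,1])$ nearest to $t$. Then $|t-q_F(x)|\ge|x-z|/\Lambda$ for every $x$, and condition 3 applies.

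**Lower bound.** We prove the following implication for $1\le m\le n$:

$$
\inf_{F\in\mathcal F}\mathbb P_F\Big(|x^\pi-x_F^*|\le\frac{w(m)}8\Big)\ge\frac12
\quad\Longrightarrow\quad
\sup_{F\in\mathcal F}\mathrm{SR}_n(\pi,F)\gtrsim\psi_K\Big(w(m)\sqrt{\tfrac mn}\Big).\tag{A.3}
$$

Put $\rho=w(m)\sqrt{m/n}/50$, and suppose the premium is at most $\psi_K(\rho)/(4\Lambda^3)$ throughout $\mathcal F$. By (A.2) and Markov's inequality, under each member of $\mathcal F$ the action is within $\rho$ of some center with probability at least $3/4$.

Choose $F,G\in\mathcal F$ with $H^2(F,G)\le1/m$ and $|x_F^*-x_G^*|\ge w(m)/2$. Their mixtures lie in $\mathcal F$, so Lemma A.1(b) gives

$$
\frac{w(m)}2\le\frac{w(m)}4+12\rho\sqrt{\frac nm}=0.49\,w(m).
$$

This is a contradiction, which proves (A.3).

If $\mathrm{PS}_n(\pi,F)\le w(m)^2/(128\Lambda)$ for all $F$, then condition 1 and Markov's inequality give the hypothesis of (A.3). Lemma A.2 now yields the first bound of the theorem.

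**Upper bound.** Take an $m$-sample policy with worst-case post-sample regret at most $2\mathrm{PS}^*_m$. Let $\bar x$ be its average over $\lfloor n/m\rfloor\ge n/(2m)$ independent blocks. By condition 1,

$$
\mathbb E(\bar x-x_F^*)^2\le2\Lambda\,\mathrm{PS}^*_m,\qquad \operatorname{Var}(\bar x)\le4\Lambda\,\tfrac mn\,\mathrm{PS}^*_m .
$$

The first inequality bounds the post-sample regret by $2\Lambda^2\mathrm{PS}^*_m$. Since $\mathbb E\,\psi_K(\bar x-\mathbb E\bar x)\le\psi_K\big(\sqrt{\operatorname{Var}\bar x}\big)$, the second and (A.2) bound the premium. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

**Upper bound.** For every $m\le n$, Theorem 3.1 gives

$$
\mathcal R^*_n\lesssim\mathrm{PS}^*_m+\sqrt{\tfrac mn\mathrm{PS}^*_m}\lesssim\mathrm{PS}^*_m+\tfrac mn,
\qquad
\mathcal R^*_n\lesssim\big(1+K\tfrac mn\big)\mathrm{PS}^*_m .
$$

If $K\le n$, take $m=\lceil n/K\rceil\le2n/K$ in the second bound. If $n<K<\infty$, a constant action has regret at most $\Lambda\lesssim\mathrm{PS}^*_1$.

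**Lower bound.** By Theorem 3.1 and Lemma A.2, for every $m\le n$,

$$
\mathcal R^*_n\gtrsim\min\Big\{w(m)^2,\ K\tfrac mn\,w(m)^2,\ \sqrt{\tfrac mn}\;w(m)\Big\}.
$$

Let $m_1\le n$ be the least positive integer with $m_1/n\ge w(m_1)^2$. Let $m_2=\lceil n/K\rceil$, with $m_2=1$ if $K=\infty$. At $m=\max\{m_1,m_2\}$ the first entry is the smallest, so

$$
\mathcal R^*_n\gtrsim\min\{w(m_1)^2,\ w(m_2)^2\}.
$$

For $K=\infty$ the right side equals $w(m_1)^2$. It remains to check that $m_1/n\lesssim w(m_1)^2$. If $m_1=1$, this follows from (A.1). Otherwise, minimality and Lemma A.1(a) give

$$
m_1/n\le2(m_1-1)/n<2\,w(m_1-1)^2\le36\,w(m_1)^2 .
$$

Finally, $\mathrm{PS}^*_m\gtrsim1/m$ follows from (A.1) and Lemma A.2.

**The corollary.** The first claim follows by taking $m\asymp n^{1/(1+r)}$. For the second, $w(m)\asymp m^{-r/2}$ by Lemma A.2. Apply (A.3) with $m=\lfloor\kappa n\rfloor$, where $\kappa\in(0,1)$ is a constant small enough that $w(m)/8\ge An^{-r/2}$. ∎

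### A.3 Proof of Lemma A.1

For $\theta\in[0,\pi/2]$, let $M_\theta=\cos^2\theta\,F+\sin^2\theta\,G$, with density $m_\theta$. The Cauchy–Schwarz inequality gives $(\sqrt f+\sqrt g)\sin\theta\cos\theta\le\sqrt{m_\theta}$. Hence, wherever $m_\theta>0$,

$$
\big|\partial_\theta\sqrt{m_\theta}\big|=\frac{|g-f|\sin\theta\cos\theta}{\sqrt{m_\theta}}\le|\sqrt g-\sqrt f| .
$$

Dividing $[0,\pi/2]$ into $k$ equal parts therefore gives a chain of mixtures whose steps have Hellinger distance at most $\pi H(F,G)/(2k)$.

For (a), the first inequality is immediate. For the second, take $k=\lceil(\pi/2)\sqrt{s'/s}\,\rceil\le3\sqrt{s'/s}$. If $H^2(F,G)\le1/s$, each step moves the oracle action by at most $w(s')$.

For (b), take $k=\max\{1,\lceil4\sqrt nH(F,G)\rceil\}$. The laws of $X$ at consecutive mixtures differ by at most $\pi/8<1/2$ in total variation. Under one mixture, the interval of radius $\rho$ around its own center has probability at least $3/4$. The corresponding interval around the next center has probability above $1/4$. The two intervals intersect, so consecutive centers differ by at most $2\rho$.

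In the same way, $|a-z_F|\le b+\rho$ and $|a'-z_G|\le b+\rho$. Summing gives $|a-a'|\le2b+2(k+1)\rho$. ∎

### A.4 Proof of Lemma A.2

**Lower bound.** Choose $F,G$ with $H^2(F,G)\le1/(4m)$ and oracle distance $d\ge w(4m)/2\ge w(m)/12$. Their sample laws differ by at most $1/2$ in total variation. Any policy therefore errs by at least $d/2$ with probability at least $1/4$ under one of them. Hence $\mathrm{PS}^*_m\ge d^2/(16\Lambda)$.

For the upper bound, we build a policy that uses $2m$ observations and has post-sample regret $\lesssim w(m)^2$. This suffices by Lemma A.1(a), monotonicity of $\mathrm{PS}^*$, and $\mathrm{PS}^*_1\le\Lambda\lesssim w(1)^2$.

The difficulty is that $Q_F$ is not affine in $F$. We use the first half of the sample to fix thresholds, after which the relevant hypotheses are convex.

**Stability of the cutoff.** By condition 3, convexity in $t$, and (2.1), for every $u>0$,

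$$
\mathbb P_F\big(c(x,\xi)\le q_F(x)+u\big)\ge\delta+\tfrac\alpha\Lambda\min\{Ku,1\},
$$

$$
\mathbb P_F\big(c(x,\xi)\le q_F(x)-u\big)\le\delta-\tfrac\alpha\Lambda\min\{Ku,1\}.
$$

Suppose a distribution function lies within uniform distance $\Delta<\alpha/\Lambda$ of that of the loss. Its $\delta$-quantile is then within $\Lambda\Delta/(\alpha K)$ of $q_F(x)$. Applying this along a fine equal subdivision of the segment from $F$ to $G$ gives

$$
|q_F(x)-q_G(x)|\le\Lambda/(\alpha K)\qquad(F,G\in\mathcal F).
$$

Let $\hat t(x)$ be the empirical cutoff from the first half, projected onto the closed interval spanned by $\{q_G(x):G\in\mathcal F\}$. Let $\Delta$ be the uniform error of the empirical distribution function of the loss. Treating $\Delta<\alpha/\Lambda$ and $\Delta\ge\alpha/\Lambda$ separately gives

$$
|\hat t(x)-q_F(x)|\le(\Lambda/\alpha)^2\Delta/K .
$$

Now round $\hat t(x)$ down to a multiple of $1/m$. By condition 3, DKW, and the Lipschitz bound in $t$,

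$$
\mathbb E\big[\phi_F(x,\hat t(x))-Q_F(x)\big]\le C/m.\tag{A.4}
$$

Each rounded threshold takes finitely many values, so the choice of tests below is measurable.

**Convex hypotheses.** Write $w=w(m)$. Let $x_i=iw$ range over the multiples of $w$ in $[0,1]$, and put $d_{ij}=|x_i-x_j|$. Given the first half, define

$$
\mathcal B_{ij}=\big\{G\in\mathcal F:\ \phi_G(x_i,\hat t(x_i))-\mathrm{OPT}(G)\le d_{ij}^2/(9\Lambda)\big\}.
$$

This set is convex, because $\phi_G$ is affine in $G$ and $\mathrm{OPT}$ is an infimum of affine functions. By condition 1, its members satisfy $|x_G^*-x_i|\le d_{ij}/3$.

Suppose $|i-j|\ge4$, $G\in\mathcal B_{ij}$, and $G'\in\mathcal B_{ji}$. Their oracle actions differ by at least $d_{ij}/3>w$, so $H^2(G,G')>1/m$. Lemma A.1(a) with $s=H^{-2}(G,G')$ and $s'=m$ gives $d_{ij}/3\le3\sqrt m\,H(G,G')\,w$. Thus

$$
mH^2(G,G')\ge(i-j)^2/81 .
$$

**The tournament.** For each pair with $|i-j|\ge4$, test $\mathcal B_{ij}$ against $\mathcal B_{ji}$ on the second half, with error at most $2e^{-(i-j)^2/162}$. Say that $i$ beats $j$ if $\mathcal B_{ij}$ is accepted. If just one of the two sets is nonempty, accept that one. Decide all remaining pairs arbitrarily.

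Let $T_i$ be the largest $d_{ij}$ among the indices $j$ that beat $i$, with $T_i=0$ if there are none. The policy returns $x_{\hat\imath}$, where $\hat\imath$ minimizes $T_i$. One member of each pair beats the other, so $|x_{\hat\imath}-x_i|\le\max\{T_{\hat\imath},T_i\}=T_i$ for every $i$.

Fix $i$ with $|x_i-x_F^*|\le w$, and put $\gamma=\phi_F(x_i,\hat t(x_i))-\mathrm{OPT}(F)$. By condition 1, (A.4), and (A.1), $\mathbb E\gamma\lesssim w^2$. Moreover, $F\in\mathcal B_{ij}$ whenever $d_{ij}^2\ge9\Lambda\gamma$. Conditioning on the first half therefore gives

$$
\mathbb E\,T_i^2\le9w^2+9\Lambda\,\mathbb E\gamma+4w^2\sum_{l\ge4}l^2e^{-l^2/162}\lesssim w^2 .
$$

Condition 1 completes the proof. ∎

## B Stabilization

### B.1 Proof of Theorem 4.1

Fix $m$ and write $x^*=x_F^*$. Put

$$
\varepsilon=\Lambda\max_{m\le m'\le n}\mathrm{PS}_{m'}(\sigma,F)+m/n .
$$

Let $L\ge0$ be the largest integer with $h_L^2\ge\varepsilon$, or $L=0$ if $\varepsilon>1$. Then $h_L^2<4\varepsilon$ and $4^L\le n/m$. In particular, $L\le J$ and

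$$
\mathbb E(X_{j,i}-x^*)^2\le h_L^2\qquad(1\le j\le L).\tag{B.1}
$$

We compare $y_j$ with the deterministic sequence $z_0=x^*$, $z_j=\mathbb E\,G_j(z_{j-1})$. Both sequences stay in $[0,1]$. Write $D_j=|y_j-z_j|$.

Each $G_j$ is $1$-Lipschitz. At a deterministic argument, it averages $4^j$ independent variables lying within $8h_j$ of that argument. Hence

$$
\mathbb E|G_j(z_{j-1})-z_j|\le8h_j^2,\qquad |z_j-z_{j-1}|\le8h_j.\tag{B.2}
$$

**Accuracy up to level $L$.** Let $a_j=4^{-j}\sum_i|X_{j,i}-x^*|$. Projection onto an interval is $1$-Lipschitz, so

$$
|G_j(y)-x^*|\le a_j+\big(|y-x^*|-8h_j\big)^+.\tag{B.3}
$$

For $1\le j\le L$, (B.1) gives $\mathbb Ea_j\le h_L\le h_j$ and $\operatorname{Var}(a_j)\le h_L^2h_j^2$. Induction in (B.3) shows that $|z_j-x^*|\le h_L$ for $j\le L$.

Put $e_j=(|y_j-x^*|-2h_j)^+$, so that $e_0=0$. By (B.3), $e_j\le e_{j-1}+(a_j-2h_j)^+$. The inequality $(u-h)^+\le u^2/(4h)$, applied with $u=a_j-\mathbb Ea_j$ and $h=h_j$, gives $\mathbb E(a_j-2h_j)^+\le h_L^2h_j/4$. Therefore $\mathbb Ee_j\le h_L^2/4$ for $j\le L$.

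**Contraction up to level $L$.** Fix $1\le j\le L$ and let $W=[x^*-4h_j,x^*+4h_j]$. This interval contains $z_{j-1}$, and its distance from $y_{j-1}$ is $e_{j-1}$.

Let $\eta_j$ be the fraction of the $X_{j,i}$ outside $W$. By (B.1), it has mean at most $1/16$ and standard deviation at most $h_j/4$. For $y\in W$, no block action in $W$ is clipped, so $G_j$ is $\eta_j$-Lipschitz on $W$.

The projection of $y_{j-1}$ onto $W$ is within $\min\{D_{j-1},8h_j\}$ of $z_{j-1}$. It follows that

$$
D_j\le e_{j-1}+\tfrac1{16}D_{j-1}+8h_j\big(\eta_j-\tfrac1{16}\big)^++|G_j(z_{j-1})-z_j| .
$$

This bound holds pathwise, so no independence between levels is needed. Taking expectations gives $\mathbb ED_j\le\mathbb ED_{j-1}/16+11h_j^2$. Since $D_0\le1$, induction yields $\mathbb ED_j\le15h_j^2$ for $j\le L$.

**The remaining levels.** For $j>L$, the Lipschitz property and (B.2) give $\mathbb ED_j\le\mathbb ED_{j-1}+8h_j^2$. Summing this bound and the second bound in (B.2),

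$$
\mathbb ED_J\le18h_L^2,\qquad |z_J-x^*|\le9h_L .
$$

Since $D_J\le1$, condition 1 bounds the post-sample regret by $2\Lambda(\mathbb ED_J+81h_L^2)$. The threshold $q_F(z_J)$ bounds the premium by $(\Lambda/\alpha)\mathbb ED_J$. Both are $\lesssim h_L^2<4\varepsilon$. ∎

## C The examples

### C.1 Proof of Proposition 5.1

**The hypotheses.** The loss is bounded and smooth in $x$, with Lipschitz envelope $|\xi|+5$. It equals $\ell(x)$ with probability $1-\alpha/2>\delta$ and is otherwise at least $\ell(x)+1$. The atom is thus isolated and strictly straddles the tail level, and $q_F=\ell$. Direct computation gives

$$
Q_F'(x)=x-\tfrac12+\alpha^{-1}\sum_{k\ge1}k\big(f(k)-f(-k)\big)\cos(kx).\tag{C.1}
$$

Hence $Q_F$ is twice continuously differentiable, $Q_F''\in[7/8,9/8]$, and $x_F^*\in[3/8,5/8]$. These facts prove the first claim. Together with (2.1), they also give conditions 1–3 with $K=\infty$.

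**Reduction to a convex submodel.** The set $\mathcal G_p$ is convex. By Fatou's lemma, it is complete under total variation. Since the loss is bounded, $F\mapsto\mathcal R_n(\pi,F)$ is continuous in that metric for each $n$.

Suppose the second claim fails. Then the closed sets

$$
\{F\in\mathcal G_p:\ \mathcal R_n(\pi,F)\le Aa_n\text{ for all }n\},\qquad A=1,2,\dots,
$$

cover $\mathcal G_p$. By Baire's theorem, one of them has an interior point $F^\circ$. That set contains the convex model $\mathcal G'=(1-\lambda)F^\circ+\lambda\mathcal G_p$ for some $\lambda>0$.

**The modulus of the submodel.** For $k\ge2$, let $G_0$ put mass $\alpha k^{-p}/4$ at each of $\pm k$ and mass $1-\alpha/2$ at zero, and split the rest equally between $\pm1$. Obtain $G_1$ by moving mass $\alpha/(16k^2)$ from $-k$ to $k$. Both lie in $\mathcal G_p$, and

$$
H^2(G_0,G_1)\le\chi^2(G_1\,\|\,G_0)\le k^{p-4}.
$$

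The same bound holds for $F_i=(1-\lambda)F^\circ+\lambda G_i$, $i=0,1$.

Since $G_0$ is symmetric, (C.1) shows that the oracle action $x^\circ$ of $F_0$ does not depend on $k$. It also gives $Q'_{F_1}(x^\circ)=\lambda\cos(kx^\circ)/(8k)$. Hence

$$
|x^*_{F_1}-x^\circ|\ge\lambda|\cos(kx^\circ)|/(9k).
$$

Let $k_0=\lceil m^{1/(4-p)}\rceil+1$. By the double-angle formula, $|\cos(kx^\circ)|\ge1/2$ for at least one $k\in\{k_0,2k_0\}$. The modulus of $\mathcal G'$ is therefore $\gtrsim\lambda m^{-1/(4-p)}$.

In particular, $\mathcal G'$ satisfies Assumption 2.1 with $\Lambda$ depending on $\lambda$. Lemma A.2 and Theorem 3.2 give

$$
Aa_n\gtrsim\min_m\big(m^{-2/(4-p)}+m/n\big)\gtrsim n^{-2/(6-p)},
$$

contrary to the choice of $a_n$. ∎

### C.2 Proof of Proposition 5.2

**The assumption.** The model is convex. Put $\nu=\mathbb P(N>0)$. When $N=0$ the loss is $\ell(x)+U/K$, and otherwise it is at least $\ell(x)+1$. Every positive claim is thus in the tail, and

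$$
q_F(x)=\ell(x)+\frac{\delta}{(1-\nu)K},\qquad Q_F(x)=\ell(x)+\frac{x\,\mathbb EN}\alpha+\text{const},\qquad x_F^*=2-\frac{\mathbb EN}\alpha\in[\tfrac14,\tfrac34].
$$

Conditions 1 and 2 follow.

At distance $u>0$ on either side of the cutoff, the distribution function of the loss differs from $\delta$ by at least $\min\{Ku/2,\alpha/2,\delta\}$. It differs by at most $\min\{Ku,1\}$, because for finite $K$ the loss has a density bounded by $K$. Integrating (2.1) gives condition 3.

**The modulus.** Put $r=2(p-1)/p$. Under $F_0$, let $N=6$ with probability $\alpha/4$ and $N=0$ otherwise. Obtain $F_1$ by moving mass $\alpha/(4m)$ from $N=0$ to $N=\lfloor m^{1/p}\rfloor$. Both lie in $\mathcal F_p$, and $H^2\le2\,\mathrm{TV}\le1/m$. Hence

$$
w(m)\ge\frac{\lfloor m^{1/p}\rfloor}{4m}\ge\frac{m^{-r/2}}8 .
$$

The case $m=1$ completes the verification of Assumption 2.1. Lemma A.2 then gives $\mathrm{PS}^*_m\gtrsim m^{-r}$.

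**SAA.** Except with probability $e^{-m\alpha^2/2}$, at most $\alpha m$ of $m$ observed claims are positive. On that event, SAA is the projection of $2-\bar N/\alpha$ onto $[0,1]$.

The von Bahr–Esseen inequality states that $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$ for independent centered $Y_i$ and $1\le p\le2$. It gives

$$
\mathbb E|x^{\mathrm{SAA}}-x_F^*|^p\le Cm^{1-p}=Cm^{-pr/2}.\tag{C.2}
$$

The median of three independent copies errs by more than $u$ with probability at most $3(Cm^{-pr/2}u^{-p})^2$. Since $2p>2$, its mean squared error is $\lesssim m^{-r}$. For samples with fewer than three observations, let $\sigma$ return any action.

Thus $\mathrm{PS}^*_m\asymp m^{-r}$. Corollary 3.3 gives $\mathcal R^*_n$, and Theorem 4.1 gives the claim for $\bar\sigma$.

For $K=\infty$, condition 1, (A.2), and (C.2) bound the regret of SAA by $C\,\mathbb E|x^{\mathrm{SAA}}-x_F^*|\lesssim n^{-r/2}$. By (C.2), SAA also meets the accuracy condition of Corollary 3.3, which supplies the matching lower bound. ∎

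### C.3 Proof of Theorem 5.3

Here $C$ and $\kappa$ denote positive constants that depend only on $\delta$ and may change between lines. Let $S(x)=\mathbb P(\xi\ge x)$. For $s\ge0$,

$$
-\alpha\,\phi_F(x,-s)=S(x)\min\{s,x\}-\delta s,\qquad -\alpha\,Q_F(x)=x\big(S(x)-\delta\big)^+ .
$$

Considering $s\ge x$ and $s<x$ in turn gives

$$
-\alpha\,\phi_F(x,-s)\ge\max\big\{x(S(x)-\delta)-|x-s|,\ -\delta s\big\}.\tag{C.3}
$$

The threshold zero shows that relative regret never exceeds one, so the upper bounds need only be proved for large $n$. We prove them over regular distributions, and we prove the lower bounds over MHR distributions.

**Curvature.** Let $\Gamma(u)=uv(u)$ and $V(u)=v(u)(u-\delta)$, and let $u^*$ maximize $V$. The policies below are scale-equivariant, so we normalize $V(u^*)=1$. Put $g=1-V$ and $v^*=v(u^*)$.

On $(\delta,1)$ we have $\log V=\log\Gamma+\log(1-\delta/u)$. The first term is concave. The second has second derivative $u^{-2}-(u-\delta)^{-2}\le1-\alpha^{-2}<0$. Hence $V(u)\le e^{-\kappa(u-u^*)^2}$ there. Since $V\le0$ on $(0,\delta]$,

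$$
g(u)\ge\kappa(u-u^*)^2\qquad(0<u\le1).\tag{C.4}
$$

Because $\Gamma$ is concave and nonnegative, $\Gamma(u)/(1-u)$ is nondecreasing. In the factorization

$$
V(u)=\frac{\Gamma(u)}{1-u}\,\Big(1+\delta-u-\frac\delta u\Big),
$$

the second factor is nonnegative and increasing on $[\delta,\sqrt\delta]$. Therefore $u^*\ge\sqrt\delta$.

The same monotonicity and the bound $v(\sqrt\delta)\le1/(\sqrt\delta-\delta)$ give $v(\delta/2)\le C$. The identity $V(u)-V(u^*)=(v(u)-v^*)(u^*-\delta)+v(u)(u-u^*)$ and (C.4) then yield

$$
|v(u)-v^*|\le C\big(g(u)+\sqrt{g(u)}\big)\qquad(\delta/2\le u\le1).\tag{C.5}
$$

**Upper bounds for SAA.** Write $m$ observations as $v(U_i)$ with the $U_i$ uniform, and let $u+Z(u)$ be the empirical distribution function of the $U_i$. SAA returns an observation $v(\hat u)$ that maximizes $v(u)(u+Z(u)-\delta)$.

Work on the event $\|Z\|_\infty\le\kappa_0$, where $\kappa_0\le\delta/2$ is a small constant. By DKW, its complement has exponentially small probability. The empirical maximum is positive, so $\hat u\ge\delta/2$. Comparing $\hat u$ with $u^*$ and using (C.5),

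$$
g(\hat u)\le v(\hat u)Z(\hat u)-v^*Z(u^*)\le C|Z(\hat u)-Z(u^*)|+C\big(g(\hat u)+\sqrt{g(\hat u)}\big)|Z(u^*)| .
$$

For small $\kappa_0$, Young's inequality bounds the last term by $g(\hat u)/2+CZ(u^*)^2$. Rearranging, writing $g=2g-g$, and applying (C.4), we obtain

$$
g(\hat u)\le\sup_u\big\{C|Z(u)-Z(u^*)|-\kappa(u-u^*)^2\big\}+CZ(u^*)^2 .
$$

Let $Y(h)=\sup_{|u-u^*|\le h}|Z(u)-Z(u^*)|$. Then $\mathbb EY(h)^2\le Ch/m$. For $h\le1/2$, this follows from Doob's inequality for the martingale $Z(u)/(1-u)$ and the invariance of the uniform law under cyclic shifts and reflection. For $h>1/2$, it follows from DKW.

Split the supremum at the radii $b_l=2^lm^{-1/3}$, $l\ge0$. Using $(u-h)^+\le u^2/(4h)$ on each shell, its expectation is at most

$$
C\,\mathbb EY(b_0)+C\sum_{l\ge1}\mathbb EY(b_l)^2/b_l^2\le Cm^{-2/3}.
$$

Also $\mathbb EZ(u^*)^2\le1/m$, and the relative gap is at most one off the event. So SAA has relative post-sample regret at most $Cm^{-2/3}$. Taking $s=v^*$ in (C.3) and using (C.5) bounds its relative combined-risk regret by $Cm^{-1/3}$.

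**The trimmed mean.** Let $m=\lceil n^{3/5}\rceil$ and $k=\lfloor n/m\rfloor$. Compute SAA on $k$ disjoint blocks of size $m$. Discard the $\lfloor k/4\rfloor$ largest and the $\lfloor k/4\rfloor$ smallest prices, and let $\hat x$ be the average of the rest.

By Markov's inequality, there is $\varepsilon\asymp m^{-2/3}$ such that each block price lies in

$$
I=\{x:\ x(S(x)-\delta)\ge1-\varepsilon\}
$$

with probability at least $7/8$. Take $n$ large enough that $\varepsilon\le1/2$.

The function defining $I$ equals $\alpha x$ on $[0,v(1)]$, equals $V(S(x))$ on $[v(1),v(\delta)]$, and is nonpositive afterwards. Since $V$ is log-concave where it is positive, $I$ is a compact interval in $[0,C]$. Its part below $v(1)$ has length at most $\varepsilon/\alpha$. Together with (C.5), this gives $|I|\le C\sqrt\varepsilon$.

Let $\tilde x\in I$ be the same trimmed mean computed after projecting each block price onto $I$. By Hoeffding's inequality, at most $k/4$ prices fall outside $I$, except with probability $e^{-k/32}$. In that case $\hat x=\tilde x$.

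Changing one block changes $\tilde x$ by at most $2|I|/k$. The Efron–Stein inequality therefore gives $\operatorname{Var}(\tilde x)\le2|I|^2/k$. By (C.3) with $s=\mathbb E\tilde x$, the relative regret of $\hat x$ is at most

$$
\varepsilon+C\sqrt{\varepsilon/k}+Ce^{-k/32}\le Cn^{-2/5}.
$$

**A segment of MHR distributions.** Fix a smooth function $B$ supported in $[-1,1]$, with $B(0)=0$ and $B'(0)=1$. Put $x_0=\alpha/2$. For $h\le\alpha/4$ and $\theta\in[0,1]$, define

$$
F_\theta(x)=x+\theta\gamma h^2B\big((x-x_0)/h\big),\qquad 0\le x\le1 .
$$

These are the mixtures of $F_0$ and $F_1$. Choose the absolute constant $\gamma\in(0,1]$ so that the densities satisfy $|f_\theta-1|\le1/4$ and $|f_\theta'|\le1/4$. Then $f_\theta'(1-F_\theta)+f_\theta^2>0$, so each $F_\theta$ is MHR. Moreover,

$$
H^2(F_0,F_1)\le\int(f_1-1)^2\le Ch^3 .
$$

The function $x(\alpha-F_\theta(x))$ has second derivative in $[-3,-1]$ on $[0,1]$. At $x_0$, its value is $\alpha^2/4$ and its derivative is $-\theta\gamma hx_0$. Consequently $|\mathrm{OPT}(F_\theta)|\asymp1$, and the oracle prices satisfy

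$$
|x_\theta^*-x_0|\le\alpha/8,\qquad |x_1^*-x_0^*|\ge\gamma hx_0/3 .
$$

The relative gap at any price $x$ is at least $\kappa\min\{(x-x_\theta^*)^2,1\}$. Finally, for $x\in[\alpha/4,3\alpha/4]$ we have $S(x)-\delta\ge\alpha/4$, so (2.1) gives

$$
\phi_{F_\theta}(x,t)-Q_{F_\theta}(x)\ge\kappa|t+x|\qquad(t\in\mathbb R).\tag{C.6}
$$

**Lower bounds.** Suppose a policy has relative post-sample regret at most $\varepsilon>0$ and relative premium at most $\beta>0$ at every MHR distribution. Take $b=C\sqrt\varepsilon$ with $C$ large, and $h=9b/(\gamma x_0)$. Choose $\varepsilon_0$ so that $\varepsilon\le\varepsilon_0$ implies $b\le\alpha/8$ and $h\le\alpha/4$.

By Markov's inequality, $|x^\pi-x_\theta^*|\le b$ with probability at least $7/8$ under each $F_\theta$. Since $|x_1^*-x_0^*|\ge3b$, the events for $\theta=0$ and $\theta=1$ are disjoint. Therefore

$$
\tfrac34\le\sqrt n\,H(F_0,F_1)\le C\sqrt n\,\varepsilon^{3/4}.\tag{C.7}
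$$

This gives $\varepsilon\gtrsim n^{-2/3}$ and completes part 1.

On the same events, $x^\pi\in[\alpha/4,3\alpha/4]$. By (C.6) and Markov's inequality, under each $F_\theta$ the price lies within $C\beta$ of some center with probability at least $3/4$. Lemma A.1(b) and (C.7) now give

$$
3b\le2b+C\beta\sqrt n\,\varepsilon^{3/4}.
$$

Hence $\beta\gtrsim\varepsilon^{-1/4}n^{-1/2}$, which is part 2.

If a policy has worst-case relative regret $\varepsilon\le\varepsilon_0$, both of its terms are at most $\varepsilon$. Part 2 then gives $\varepsilon\gtrsim n^{-2/5}$. For SAA, part 2 with $\varepsilon=Cn^{-2/3}$ gives a relative premium $\gtrsim n^{-1/3}$ for large $n$. These bounds match the upper bounds above and prove part 3. ∎
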